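\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\TV}{TV}

\title{Cancellation of rounding errors in Euler's method for reachable sets
of interval-valued control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Euler's method for reachable sets is normally run with a grid size $\rho\sim h^2$,
because its rounding errors accumulate over $1/h$ time-steps.
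We show that a slight oscillation of the grid size makes these errors cancel,
provided that the right-hand side is a Lipschitz product of intervals and the
reachable sets lie in the open positive orthant.
The unmodified scheme then converges with $\rho\sim h$.
Up to logarithms, its order is $1/2$ for deterministic oscillations, and $3/4$ for
random oscillations under a bang-bang condition.
Neither exponent of $\rho$ can be improved by a discretization that is chosen
independently of the system.
\end{abstract}

\section{Introduction}

The states that a control system can attain at time $t$ form its reachable set.
For nonlinear systems, one of the few methods that approximate this set with a
guaranteed Hausdorff error is Euler's scheme.
It moves every point of the current set with every admissible velocity for a
time $h$ and rounds the result to a grid of size $\rho$.
The error is of order $h+\rho/h$, see \cite{Beyn,Komarov}.
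The second term leads to the coupling $\rho\sim h^2$, which makes the method
expensive.
If the reachable sets have full dimension $d$ and the velocity sets have dimension
$d_F$, then about $\eps^{-(2d+d_F+1)}$ grid points are computed to reach an
error $\eps$.

\medskip

Two remedies have been developed.
Rieger \cite{Rieger} evolves only the boundary of the discrete set.
Rieger and Wawryk \cite{RW} allow $h$ and $\rho$ to vary from step to step, and
they search greedily for a cheap discretization with a prescribed a priori error
bound.
The two ideas are combined in \cite{RW2}.
All of these methods retain the coupling $\rho\sim h^2$, because the a priori
bound adds up the moduli of the rounding errors.

\medskip

The non-uniform scheme of \cite{RW} raises a question that does not seem to have
been asked: \emph{Can the sequence of grids be chosen so that the rounding errors
cancel?}

We answer it for Lipschitz systems whose velocity sets are products of intervals.
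This class contains all Lipschitz systems with additive interval disturbances, as
well as both examples in \cite{RW}.
We assume that the reachable sets lie in the open positive orthant, which can be
arranged by a translation.
We leave the scheme unchanged, take $n$ equal time-steps, and let the grid sizes
deviate from $1/n$ by a relative amount $O(n^{-1}\log^2n)$.
Only $O(n^{d+1})$ grid points are computed.
Up to logarithmic factors, the results are as follows.
\begin{itemize}
\item[i)] For an explicit deterministic sequence of grids, the error is
$O(n^{-1/2})$ (Theorem \ref{thm:det}).
The complexity is therefore $O(\eps^{-2(d+1)})$.
\item[ii)] Suppose that the system is $C^1$ and that its switching functions vanish
at most to order $\nu$, in the uniform sense of Definition \ref{def:index}.
For a randomized sequence of grids, the error is $O(n^{-\alpha})$ with high
probability (Theorem \ref{thm:rand}), where
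\[\alpha=\min\{\tfrac34,\tfrac12+\tfrac1{2\nu}\}.\]
For $\nu\le2$, the complexity is $O(\eps^{-4(d+1)/3})$.
In the two planar examples of \cite{RW}, it drops from $\eps^{-7}$ and $\eps^{-6}$
to $\eps^{-4}$.
\item[iii)] Any discretization with error $\eps$ on a fixed class of scalar systems
uses grids of size $O(\eps^2)$ for half of the time.
For random discretizations and the root mean square error, this holds with
$O(\eps^{4/3})$ and probability at least $1/2$ (Theorem \ref{thm:lower}).
In this sense the orders $1/2$ and $3/4$ are optimal.
\item[iv)] For our grids, the exponent $\alpha$ is also sharp for every $\nu\ge3$.
Convergence fails, for a suitable initial point, for every constant convex velocity
set that is not a product of intervals (Examples \ref{ex:linear} and
\ref{ex:nonbox}).
\end{itemize}

Making rounding errors cancel is an old idea.
It underlies random rounding for differential equations \cite{Croci,Forsythe},
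Glimm's scheme and its deterministic version \cite{Glimm,Liu}, random choice
schemes for advection \cite{Gallouet}, and the probabilistic analysis of the upwind
scheme \cite{Delarue}.
The exponent $3/4$ is familiar from geometric discrepancy theory \cite{Beck}.
The new difficulty is that a discrete reachable set is a union over exponentially
many trajectories.
Some of them are steered so as to collect rounding errors of one sign, and
unbiased rounding alone does not control them.
This is why the shape of the velocity sets and the switching functions enter the
results.

\medskip

The results are asymptotic, and we have not optimized the logarithms or carried out
numerical experiments.
The lower bounds concern Euler's scheme only.
They say nothing about other methods, such as level set schemes \cite{Crandall},
which store a real number at each grid point.

\section{Notation}

We write $\|\cdot\|$ for the maximum norm on $\R^d$.
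For compact sets $A$ and $B$, we put
\[\dist(A,B):=\max_{a\in A}\min_{b\in B}\|a-b\|,\quad
\dist_H(A,B):=\max\{\dist(A,B),\dist(B,A)\}.\]
As in \cite{RW}, sets are projected to the grid $\rho\Z^d$ by
\[\pi_\rho(A):=\big(A+[-\tfrac\rho2,\tfrac\rho2]^d\big)\cap\rho\Z^d,\]
and $[p,q]$ means $\{p,\ldots,q\}$ when it is a range of indices.
The fractional part of $z\in\R$ is $\{z\}$, the golden ratio is $\varphi$, and $\TV$
is the total variation distance between the laws of two random variables.

The sawtooth function $s(z):=\lfloor z+\frac12\rfloor-z$ has period one and mean
zero.
Since $z+s(z)$ is nondecreasing, we have
\begin{equation}\label{saw}
s(z'-\kappa)-2\kappa\le s(z)\le s(z'+\kappa)+2\kappa\quad
\text{whenever }|z-z'|\le\kappa.
\end{equation}

The letters $C$ and $c$ denote positive constants that may change from line to line.
They depend only on the data $d,L,P,\Omega$ from Section \ref{sec:euler} and, where
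applicable, on $K$ and $\nu$ from Definition \ref{def:index}.
We always assume that $n\ge C$, and we write $A\lesssim B$ if $A\le C(\log n)^CB$.

\section{Euler's method with oscillating grids}\label{sec:euler}

After rescaling time, we study the differential inclusion
\begin{equation}\label{ODI}
\dot x(t)\in F(x(t))\ \text{for a.e. }t\in(0,1),\quad x(0)\in X_0,
\end{equation}
with a nonempty compact set $X_0\subset\R^d$.
Its reachable set $R^F(t)$ consists of the values $x(t)$ of all solutions.
Unless stated otherwise, we make the following assumptions.
\begin{itemize}
\item[(A1)] We have $F(x)=\prod_{i=1}^d[g_i^-(x),g_i^+(x)]$, where the functions
$g_i^-\le g_i^+$ are $L$-Lipschitz and bounded in modulus by $P$.
\item[(A2)] We have $R^F(t)\subset(0,\infty)^d$ for all $t\in[0,1]$.
\end{itemize}
By compactness, we can fix $r>0$ and a cube $\Omega=[r,r']^d$ that contains the
$2r$-neighbourhoods of all sets $R^F(t)$.
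Inclusion \eqref{ODI} is equivalent to the control system $\dot x=f(x,u)$ with
measurable controls $u(t)\in[0,1]^d$ and
\[f_i(x,u):=(1-u_i)g_i^-(x)+u_ig_i^+(x).\]

We recall the scheme from \cite{RW}.

\begin{definition}
A discretization $(h,\rho)$ consists of step-sizes $h_1,\ldots,h_n>0$ with sum one
and grid sizes $\rho_0,\ldots,\rho_n>0$.
Its nodes are $t_k:=h_1+\ldots+h_k$.
A discrete solution is a sequence with
\begin{equation}\label{euler}
y_0\in\pi_{\rho_0}(X_0),\quad y_k\in\pi_{\rho_k}(y_{k-1}+h_kF(y_{k-1}))
\quad\forall\,k\in[1,n],
\end{equation}
and $R^F_{h,\rho}(k)$ is the set of all values $y_k$.
The error and the complexity are
\begin{align*}
\err&:=\max_{k\in[0,n]}\dist_H(R^F(t_k),R^F_{h,\rho}(k)),\\
\hat C&:=\sum_{k=1}^n\ \sum_{y\in R^F_{h,\rho}(k-1)}\#\pi_{\rho_k}(y+h_kF(y)).
\end{align*}
\end{definition}

We speak of trajectories, rather than solutions, when the initial time and the
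initial point are arbitrary.
A discrete trajectory on $[p,q]$ starts in $\rho_p\Z^d$.

Our discretizations do not depend on the system.

\begin{definition}\label{def:osc}
Let $m:=\lceil\sqrt n\rceil$ and $M:=\log^2n$, let $\Phi$ be the standard normal
distribution function, and let
\[G(u):=\max\{-M,\min\{M,\Phi^{-1}(u)\log n\}\},\quad u\in[0,1].\]
For $\beta\in[0,m-1]$, block $\beta$ consists of the steps
$k\in[2m\beta+1,2m(\beta+1)]$ with $k\le n$.
Given $\xi=(\xi_0,\ldots,\xi_{m-1})\in[0,1)^m$, the \emph{oscillating
discretization} is
\[h_k:=\frac1n,\quad\rho_k:=\frac1{n+w_k},\quad
w_k:=\begin{cases}G(\{\xi_\beta+j\varphi\}),&k=2j-1\text{ in block }\beta,\\
0,&k\text{ even.}\end{cases}\]
We write $\Delta_k:=w_k-w_{k-1}$, so that $\Delta_{2j}=-\Delta_{2j-1}$ and
$|\Delta_k|\le M$.
\end{definition}

\begin{remark}
Near a point $y$, passing from $\rho_{k-1}\Z^d$ to $\rho_k\Z^d$ amounts to a shift of
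the grid by $\Delta_ky$ cells.
This shift produces the cancellation.
Its $i$-th component vanishes when $y_i=0$, and (A2) cannot simply be dropped: the
discrete solution of $\dot x=1/4$, $x(0)=0$, never moves.

The a priori bound used in \cite{RW} is at least $\frac12\sum_k\rho_k$, which tends to
$1/2$ here.
An algorithm guided by that bound cannot find these discretizations.
\end{remark}

\section{Cancellation of rounding errors}\label{sec:det}

In this section and the next, $(h,\rho)$ is an oscillating discretization.
We first show that the rounding errors cancel along every discrete trajectory in
$\Omega$, for every $\xi$.

By (A1), the set $\pi_{\rho_k}(y+F(y)/n)$ is a product of $d$ arithmetic progressions.
We define the rounding errors $e^\pm_{k,i}(y)$ by writing the two end points of the
$i$-th progression as
\[y_i+\tfrac1n\big(g_i^\pm(y)+e^\pm_{k,i}(y)\big).\]
Since $|e^\pm_{k,i}|\le1$, discrete trajectories move by at most $(P+1)/n$ per step.
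We also define the phases
\[\theta^\pm_{k,i}(x):=\Delta_kx_i+g_i^\pm(x),\]
which are $(M+L)$-Lipschitz.
We suppress the index $i$ and the sign in statements that hold for all of them.

The first lemma encloses a rounding error between two values of the sawtooth.

\begin{lemma}\label{lem:bracket}
Let $y\in\rho_{k-1}\Z^d$, $x\in\R^d$ and $\kappa\ge(2+L+P)M(\|y-x\|+\frac1n)$.
Then
\[s(\theta_k(x)-\kappa)-3\kappa\le e_k(y)\le s(\theta_k(x)+\kappa)+3\kappa.\]
\end{lemma}

\begin{proof}
We have
\[\frac{y_i+g(y)/n}{\rho_k}=\frac{y_i}{\rho_{k-1}}+z,\quad
z:=\theta_k(y)+\frac{w_kg(y)}n,\]
where $y_i/\rho_{k-1}\in\Z$ and $|z-\theta_k(x)|<\kappa$.
Hence $e_k(y)=n\rho_k(l-z)$ for an integer $l$ nearest to $z$, and
$|e_k(y)-(l-z)|\le M/n\le\kappa$.
The claim follows from
\[\lfloor\theta_k(x)-\kappa+\tfrac12\rfloor\le l
\le\lfloor\theta_k(x)+\kappa+\tfrac12\rfloor.\qedhere\]
\end{proof}

The function $G$ is designed to make the phases almost uniform modulo one.

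\begin{lemma}\label{lem:uniform}
If $U$ is uniform on $[0,1]$, $|b|\ge r$ and $z\in\R$, then
\[\TV(\{bG(U)+z\},U)\le1/n.\]
\end{lemma}

\begin{proof}
The variable $G(U)$ differs from the normal variable $\Phi^{-1}(U)\log n$ with
probability at most $2e^{-M/2}$.
If we replace it by this variable, then the Fourier coefficients of the resulting
density on $\R/\Z$ have moduli $e^{-2\pi^2l^2b^2M}$, $l\in\Z$.
Their sum over $l\ne0$ decays faster than any power of $n$, and so does $e^{-M/2}$.
\end{proof}

We call a sequence $x=(x_k)_{k=p}^q$ \emph{tame} if it lies in $\Omega$ and
$\|x_k-x_{k-1}\|\le(3P+2)/n$ for all $k$.
For $\kappa\in\R$, we put
\[S(x,\kappa):=\sum_{k=p+1}^qs(\theta_k(x_{k-1})+\kappa).\]

\begin{lemma}\label{lem:block}
If $x$ is tame and the steps $p+1,\ldots,q$ lie in one block, then
$|S(x,\kappa)|\le C\log^3n$ for all $\kappa$ and $\xi$.
\end{lemma}

\begin{proof}
We have $|\theta_k(x_{k-1})-\theta_k(x_p)|\le CMm/n$, and there are at most $2m$
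terms.
By \eqref{saw}, it suffices to treat the constant sequence $x_k=x_p$ with arbitrary
$\kappa$, at the price of an error $CMm^2/n\le CM$.

The odd and the even steps then each contribute a sum
$\sum_jH(\{\xi_\beta+j\varphi\})$ over $N\le m$ consecutive integers $j$, where
$H(u)=s(\pm x_{p,i}G(u)+z)$ for some $z$.
As $G$ is monotone, the variation of $H$ is at most $CM$, and Lemma
\ref{lem:uniform} gives $|\int_0^1H|\le1/n$.
The points $\{\xi_\beta+j\varphi\}$ have discrepancy at most $C\log(N+1)/N$, see
\cite[Chapter 2, Theorem 3.4]{Kuipers}.
By Koksma's inequality \cite[Chapter 2, Theorem 5.1]{Kuipers}, the average of $H$
over these points differs from its integral by at most the product of variation and
discrepancy.
Hence the sum has modulus at most $CM\log n$.
\end{proof}

We measure the accumulated rounding error of a discrete trajectory $y$ by
\[D(y;p,q):=\frac1n+\frac1n\max_{i,\pm}\ \max_{p\le p'\le q'\le q}
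\Big|\sum_{k=p'+1}^{q'}e^\pm_{k,i}(y_{k-1})\Big|.\]
This quantity is subadditive under subdivision of $[p,q]$.
If $y$ lies in $\Omega$, then Lemma \ref{lem:bracket} with $x=y$ and Lemma
\ref{lem:block} yield
\begin{equation}\label{D:det}
D(y;p,q)\le\frac{C\log^3n}{n}\Big(1+\frac{q-p}{\sqrt n}\Big).
\end{equation}

Estimate \eqref{D:det} only concerns the end points of the intervals.
The next lemma shows that this is enough.

\begin{lemma}\label{lem:track}
For $k\in[p+1,q]$, let real numbers $x_k$ satisfy $x_k-x_{k-1}\in[a_k^-,a_k^+]$.
Let $A_k$ be an interval, or an arithmetic progression with difference at most $2/n$,
with lower and upper end points $y_{k-1}+b_k^-$ and $y_{k-1}+b_k^+$, and let $y_k$ be
a point of $A_k$ nearest to $x_k$.
Then
\[|x_q-y_q|\le|x_p-y_p|+\frac1n
+\max_\pm\max_{l\in[p,q]}\Big|\sum_{k=l+1}^q(a_k^\pm-b_k^\pm)\Big|.\]
\end{lemma}

\begin{proof}
Let $l\le q$ be the last index with $x_l-y_l\le|x_p-y_p|+1/n$.
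For $k\in[l+1,q]$, we have $x_k-y_k>1/n$, and hence $y_k=y_{k-1}+b_k^+$.
Summing over these $k$ bounds $x_q-y_q$ from above.
The lower bound is symmetric.
\end{proof}

\begin{proposition}\label{prop:shadow}
\begin{itemize}
\item[a)] For every discrete solution $y$ and every $q\in[0,n]$, there is a solution
$x$ of \eqref{ODI} with $\|x(t_k)-y_k\|\le CD(y;0,q)$ for all $k\in[0,q]$.
\item[b)] For every trajectory $x$ on $[t_p,t_q]$ and every $y_p\in\rho_p\Z^d$ with
$\|x(t_p)-y_p\|\le1/n$, there is a discrete trajectory $y$ starting at $y_p$ with
$\|x(t_k)-y_k\|\le CD(y;p,q)$ for all $k\in[p,q]$.
\end{itemize}
\end{proposition}

\begin{proof}
a) Choose $z_0\in X_0$ with $\|z_0-y_0\|\le1/n$, and let $z_k$ be the point of
$z_{k-1}+F(y_{k-1})/n$ that is nearest to $y_k$ in every coordinate.
Lemma \ref{lem:track} gives $\|z_k-y_k\|\le2D(y;0,q)$ for $k\le q$.
Write $z_k=z_{k-1}+f(y_{k-1},u_k)/n$, and let $x$ start at $z_0$ and use the control
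$u_k$ on $(t_{k-1},t_k)$.
Then
\[\|x(t_k)-z_k\|\le(1+\tfrac Ln)\|x(t_{k-1})-z_{k-1}\|
+\tfrac Ln\big(2D(y;0,q)+\tfrac Pn\big),\]
and the claim follows from Gronwall's inequality.

b) Let $y_k$ be a point of $\pi_{\rho_k}(y_{k-1}+F(y_{k-1})/n)$ that is nearest to
$x(t_k)$ in every coordinate.
Lemma \ref{lem:track} with $a_k^\pm=\int_{t_{k-1}}^{t_k}g_i^\pm(x(t))\,dt$ yields
\[\|x(t_k)-y_k\|\le2D(y;p,q)
+\frac Ln\sum_{l=p}^{k-1}\Big(\|x(t_l)-y_l\|+\frac Pn\Big),\]
and we apply Gronwall's inequality again.
\end{proof}

We can now prove convergence.
The following theorem applies in particular to the deterministic choice $\xi=0$.

\begin{theorem}\label{thm:det}
Assume (A1) and (A2).
For every $\xi$, the oscillating discretization satisfies
\[\err\le Cn^{-1/2}\log^3n\quad\text{and}\quad\hat C\le Cn^{d+1}.\]
\end{theorem}

\begin{proof}
Let $y$ be a discrete solution.
We show by induction that $y_k$ is within distance $r$ of $R^F(t_k)$, which is clear
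for $k=0$.
If it holds for all $k<q$, then $y_0,\ldots,y_q\in\Omega$.
By \eqref{D:det} and Proposition \ref{prop:shadow}a), the distance from $y_q$ to
$R^F(t_q)$ is at most $Cn^{-1/2}\log^3n\le r$.
This completes the induction and bounds one half of the Hausdorff distance.
The other half follows from \eqref{D:det} and Proposition \ref{prop:shadow}b).
Finally, each set $R^F_{h,\rho}(k)\subset\Omega$ has at most $Cn^d$ points, and each
point has at most $C$ successors.
\end{proof}

\section{Random oscillations}\label{sec:rand}

From now on, $\xi$ is uniformly distributed on $[0,1)^m$.
Along a fixed sequence, the blocks contribute independent errors, so we expect $D$ to
be of order $\sqrt m/n\approx n^{-3/4}$.
We need such a bound for all discrete solutions that end outside the reachable set.
The following condition forces them to be almost bang-bang.
Conditions of this kind are common in the discretization of bang-bang problems, see
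e.g.\ \cite{Veliov}.

\begin{definition}\label{def:index}
Let the functions $g_i^\pm$ be $C^1$, and let $I:=\{i:g_i^-\not\equiv g_i^+\}$.
Given a solution $x$ of \eqref{ODI} with control $u$, and a solution $\lambda$ of the
adjoint equation $\dot\lambda=-\partial_xf(x,u)^\top\lambda$, the switching functions
are
\[\psi_i(t):=\lambda_i(t)\big(g_i^+(x(t))-g_i^-(x(t))\big),\quad i\in I.\]
The system has \emph{index at most} $\nu\in\{1,2,\ldots\}$ if there is a constant $K$
such that for all $x,u,\lambda$ with $\|\lambda(0)\|=1$, all $i\in I$ and all
$\gamma\in(0,1]$, the set $\{t\in[0,1]:|\psi_i(t)|\le\gamma\}$ is covered by $K$
intervals of length $K\gamma^{1/\nu}$.
\end{definition}

We fix a family of trajectories that does not depend on $\xi$.
For all $0\le p<q\le n$ and all $z\in\Omega\cap\frac1n\Z^d$, it contains the following
trajectories on $[t_p,t_q]$ starting at $z$:
\begin{itemize}
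\item[i)] those with a constant control $\sigma\in\{0,1\}^d$, and
\item[ii)] at most $Cn^d$ trajectories whose end points are $\frac1n$-dense among the
end points of all trajectories starting at $z$.
\end{itemize}
A \emph{reference sequence} is a sequence $(x(t_k))_{k=p'}^{q'}$, where $x$ belongs to
this family and $[p',q']\subset[p,q]$.
For $j\ge1$, let $\mathcal N_j$ consist of all tame sequences that are the sum of a
reference sequence and a piecewise affine sequence with at most $j$ pieces and nodal
values in $\frac1n\Z^d$.
Counting reference sequences, break points and nodal values gives
$\#\mathcal N_j\le n^{Cj}$.
For sequences, we write $\|x-x'\|:=\max_k\|x_k-x_k'\|$.

\begin{lemma}\label{lem:event}
With probability at least $1-1/n$, the following holds for all
$\kappa\in\frac1n\Z$ and $j\ge1$.
Every $x\in\mathcal N_1$ satisfies $|S(x,\kappa)|\lesssim n^{1/4}$, and all
$x,x'\in\mathcal N_j$ with a common range $[p,q]$ satisfy
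\[|S(x,\kappa)-S(x',\kappa)|\lesssim j+\sqrt{j(q-p)\|x-x'\|}.\]
\end{lemma}

\begin{proof}
Fix $x$, $x'$ and $\kappa$.
The contributions of the blocks are independent, and they are $\lesssim1$ in modulus
by Lemma \ref{lem:block}.
Each $\Delta_k$ is distributed as $\pm G(U)$, so Lemma \ref{lem:uniform} gives
$|\E S(x,\kappa)|\le1$, and likewise for $x'$.
The variance of $S(x,\kappa)$ is $\lesssim m$.

Let $\eta:=(M+L)\|x-x'\|$.
The $k$-th terms of the two sums differ by at most $\eta$, unless
$\theta_k(x_{k-1})+\kappa$ is within $\eta$ of a jump of $s$.
This has probability at most $2\eta+1/n$, and the terms never differ by more than
one.
Hence the contributions $X_\beta$ of the blocks to $S(x,\kappa)-S(x',\kappa)$ satisfy
\[\sum_\beta\E X_\beta^2\lesssim\sum_\beta\E|X_\beta|\le3(q-p)\eta+1.\]

By Bernstein's inequality, a sum of independent variables that are bounded by $b$ and
have total variance $v$ deviates from its mean by more than $C(\sqrt{vt}+bt)$ with
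probability at most $2e^{-t}$.
We take $t=Cj\log n$ and form a union bound over $j$, the sequences, the index $i$, the
sign, and the $n$ values of $\kappa$ modulo one.
\end{proof}

Next, we pass to discrete solutions that are close to a reference sequence, using
chaining with bracketing as in \cite{Ossiander}.
The distance to the reference sequence itself depends on the rounding errors.
To absorb this feedback, we work on \emph{short} ranges $[p,q]$, by which we mean that
$q-p\le n/\log^3n$.

\begin{proposition}\label{prop:chain}
Assume that the event in Lemma \ref{lem:event} occurs.
Let $y$ be a discrete solution, let $[p,q]$ be short, and let $D:=D(y;p,q)$.
Suppose that $y=x+z+v$ on $[p,q]$, where $x$ is a reference sequence,
$\sum_k\|z_k-z_{k-1}\|\le V$ and $\|v\|\le CD$.
Then
\[nD\lesssim n^{1/4}+\sqrt{(q-p)V}.\]
\end{proposition}

\begin{proof}
Let $N:=q-p$.
Since $nD\le N+1$, we may assume that $V\le n$.
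Fix a range $[p',q']\subset[p,q]$ and $j\ge1$.
Starting at $p'$, we place a break point whenever the variation of $z$ since the
previous one exceeds $V/j$.
This creates at most $j$ pieces.
The increments of $y-x$ are at most $(2P+1)/n$, so $y-x$ oscillates by at most
$C(V/j+D)$ on each piece.
We round $y-x$ to $\frac1n\Z^d$ at the ends of the pieces, interpolate affinely, and
add $x$.
The resulting sequence $x^{(j)}$ satisfies
\[\|x^{(j)}-y\|\le C(V/j+D).\]
Its increments are at most $(3P+2)/n$.
As $[p,q]$ is short, it stays within distance $r$ of $y_{p'}$, and hence in $\Omega$.
Thus $x^{(j)}\in\mathcal N_j$.

Let $J\ge1$ be the least power of two with $J\ge\sqrt{NV}$.
Lemma \ref{lem:bracket} applies to $y$ and $x^{(J)}$ with some $\kappa\in\frac1n\Z$
such that $\kappa\le CM(V/J+D)$, and it gives
\[\Big|\sum_{k=p'+1}^{q'}e_k(y_{k-1})\Big|
\le\max_\pm|S(x^{(J)},\pm\kappa)|+CM\sqrt{NV}+CMND.\]
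Telescoping along $x^{(1)},x^{(2)},x^{(4)},\ldots,x^{(J)}$ and using Lemma
\ref{lem:event}, we find
\[|S(x^{(J)},\pm\kappa)|\le A\big(n^{1/4}+J+\sqrt{NV}+\sqrt{JND}\big)\]
with a factor $A\lesssim1$.
We use $A\sqrt{JND}\le A^2J+ND$ and $J\le1+2\sqrt{NV}$, and we take the maximum over
$p'$, $q'$, $i$ and the sign.
This yields
\[nD\le A'\big(n^{1/4}+\sqrt{NV}\big)+CMND\]
with $A'\lesssim1$.
Since $CMN\le Cn/\log n\le n/2$, the last term can be absorbed.
\end{proof}

The last ingredient says that a solution which ends near the complement of the
reachable set is almost bang-bang.
The penalization in its proof is borrowed from Ekeland \cite{Ekeland}.

\begin{lemma}\label{lem:bang}
Let the system have index at most $\nu$.
Let $x$ be a solution with control $u$, let $y\notin R^F(t)$, and let
$\gamma\in(0,1]$.
Then $[0,t]$ can be partitioned into at most $C$ intervals, each of which either has
length at most $K\gamma^{1/\nu}$ or admits a $\sigma\in\{0,1\}^d$ such that the
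integral of $\|f(x,u)-f(x,\sigma)\|$ over it is at most $C\|x(t)-y\|/\gamma$.
\end{lemma}

\begin{proof}
By Gronwall's inequality, there is $c>0$ such that every adjoint solution satisfies
$\|\lambda(0)\|\ge c\|\lambda(t)\|_2$.
Let $x_v$ be the solution with initial point $x(0)$ and control $v$.
Since $f$ is affine in the control, the functional
\[v\mapsto\|x_v(t)-y\|_2+c\gamma\int_0^t\|v(\tau)-u(\tau)\|_1\,d\tau\]
is lower semicontinuous on the set of controls, which is compact in the weak topology
of $L^2$.
Let $u^*$ be a minimizer.
Comparison with $v=u$ gives
\begin{equation}\label{L1}
\int_0^t\|u^*(\tau)-u(\tau)\|_1\,d\tau\le C\|x(t)-y\|/\gamma.
\end{equation}
As $x_{u^*}(t)\ne y$, the Euclidean norm is differentiable at $x_{u^*}(t)-y$.
Let $\lambda$ be the adjoint solution along $u^*$ for which $\lambda(t)$ is the gradient
of the norm at this point.
The first order optimality condition states that for almost every $\tau\le t$ and every
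$i\in I$, the value $u_i^*(\tau)$ minimizes
\[b\mapsto\psi_i(\tau)b+c\gamma|b-u_i(\tau)|\quad\text{on }[0,1].\]
Hence $u_i^*=0$ where $\psi_i>c\gamma$, and $u_i^*=1$ where $\psi_i<-c\gamma$.
Definition \ref{def:index}, applied to $\lambda/\|\lambda(0)\|$, covers each set
$\{|\psi_i|\le c\gamma\}$ by $K$ intervals of length $K\gamma^{1/\nu}$.
We cut $[0,t]$ at all their end points.
In the interior of a piece that is not contained in a covering interval, every $\psi_i$
has a constant sign and modulus greater than $c\gamma$.
There, each $u_i^*$ with $i\in I$ is constant and equal to $0$ or $1$, and the claim
follows from \eqref{L1}.
\end{proof}

We now prove the main result.

\begin{theorem}\label{thm:rand}
Assume (A1) and (A2), and let $\xi$ be uniformly distributed.
With probability at least $1-1/n$, the oscillating discretization satisfies
\begin{equation}\label{inner}
\dist(R^F(t_k),R^F_{h,\rho}(k))\lesssim n^{-3/4}\quad\forall\,k\in[0,n],
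\end{equation}
and, if the system has index at most $\nu$, also
\begin{equation}\label{both}
\err\lesssim n^{-\alpha},\quad\alpha:=\min\{\tfrac34,\tfrac12+\tfrac1{2\nu}\}.
\end{equation}
\end{theorem}

\begin{proof}
We work on the event from Lemma \ref{lem:event} and fix $\bar k\in[0,n]$.

\medskip

\noindent\textbf{Step 1:} Every exact solution is approximated.

\medskip

Let $x$ be a solution with control $u$, and choose $y_0\in\pi_{\rho_0}(\{x(0)\})$.
We split $[0,\bar k]$ into $\lesssim1$ short ranges $[p,q]$ with even $p$, and we
construct $y$ on one range after the other.
By Theorem \ref{thm:det}, the point $y_p$ lies in $\Omega\cap\frac1n\Z^d$.
The trajectory starting at $y_p$ with control $u$ ends within distance
$e^{L(t_q-t_p)}\|y_p-x(t_p)\|$ of $x(t_q)$, and within distance $1/n$ of the end point
of a trajectory $\hat x$ from our family with $\hat x(t_p)=y_p$.
We continue $y$ by applying Proposition \ref{prop:shadow}b) to $\hat x$.
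Proposition \ref{prop:chain} with $z=0$ gives $D(y;p,q)\lesssim n^{-3/4}$, and we have
\[\|y_q-x(t_q)\|\le e^{L(t_q-t_p)}\|y_p-x(t_p)\|+CD(y;p,q).\]
Iterating this inequality proves \eqref{inner}.

\medskip

\noindent\textbf{Step 2:} Rounding errors are small where the control is almost
constant and extremal.

\medskip

Let $y$ be a discrete solution with $y_{\bar k}\notin R^F(t_{\bar k})$, and let
$D^*:=D(y;0,\bar k)$.
Let $x$ be the solution from Proposition \ref{prop:shadow}a), with control $u$.
To prove \eqref{both}, it remains to show that $D^*\lesssim n^{-\alpha}$.

Consider a short range $[p,q]\subset[0,\bar k]$, a vertex $\sigma\in\{0,1\}^d$, and
\[W:=\int_{t_p}^{t_q}\|f(x,u)-f(x,\sigma)\|\,dt.\]
We claim that
\begin{equation}\label{local}
nD(y;p,q)\lesssim n^{1/4}+\sqrt{(q-p)(W+D^*)}.
\end{equation}
Let $e_k^\sigma\in\R^d$ have $i$-th component $e^+_{k,i}(y_{k-1})$ if $\sigma_i=1$ and
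$e^-_{k,i}(y_{k-1})$ otherwise, and define the slack $b_k$ by
\[y_k-y_{k-1}=\tfrac1n\big(f(y_{k-1},\sigma)+e_k^\sigma\big)+b_k.\]
The $i$-th components of all $b_k$ are nonpositive if $\sigma_i=1$ and nonnegative
otherwise.
Summing over $k\in[p+1,q]$ and using $\|y_k-x(t_k)\|\le CD^*$, we obtain
\[\sum_k\|b_k\|\le d\,\Big\|\sum_kb_k\Big\|\le C(W+D^*).\]
Let $\hat x$ be the trajectory with control $\sigma$ that starts at time $t_p$ at a
point of $\frac1n\Z^d$ nearest to $y_p$.
It belongs to our family, and comparing it with $x$ by Gronwall's inequality gives
$\|\hat x(t_k)-y_k\|\le C(W+D^*)$.
Put
\[v_k:=\frac1n\sum_{l=p+1}^ke_l^\sigma\quad\text{and}\quad z_k:=y_k-\hat x(t_k)-v_k.\]
Then $\|v\|\le D(y;p,q)$ and $\|z_k-z_{k-1}\|\le\|b_k\|+C(W+D^*)/n$.
Proposition \ref{prop:chain} with $V=C(W+D^*)$ proves \eqref{local}.

\medskip

\noindent\textbf{Step 3:} The local estimates bound $D^*$.

\medskip

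Let $\gamma_l:=2^{-l}$, and let $l^*$ be the first index with
$\gamma_{l^*}\le n^{-1/2}$.
We apply Lemma \ref{lem:bang} to $x$ and $y_{\bar k}$ with each of
$\gamma_1,\ldots,\gamma_{l^*}$, where we may assume that $K\ge2$.
We cut $[0,\bar k]$ at the nodes next to the end points of all resulting intervals,
and we subdivide further until all ranges are short.
This gives $\lesssim1$ ranges.
Each of them is a single step or lies in one interval of every partition.

Let $[p,q]$ be one of these ranges, and let $\tau:=(q-p)/n$.
If $\tau\le K\gamma_{l^*}^{1/\nu}$, which includes the single steps, then
\eqref{D:det} gives
\[D(y;p,q)\lesssim n^{-1}+\tau n^{-1/2}\lesssim n^{-\alpha}.\]
Otherwise, there is $l\in[1,l^*]$ with
$K\gamma_l^{1/\nu}<\tau\le K\gamma_{l-1}^{1/\nu}$.
By Lemma \ref{lem:bang}, we can choose $\sigma$ with $W\le CD^*/\gamma_l$, and
\eqref{local} gives
\[D(y;p,q)\lesssim n^{-3/4}+\sqrt{n^{-1}\gamma_l^{1/\nu-1}D^*}
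\lesssim n^{-\alpha}+\sqrt{n^{-\alpha}D^*}.\]
Summing over the ranges, we obtain
$D^*\lesssim n^{-\alpha}+\sqrt{n^{-\alpha}D^*}$, and hence $D^*\lesssim n^{-\alpha}$.
\end{proof}

\begin{remark}\label{rem:product}
a) Theorem \ref{thm:det} still applies on the exceptional event, so \eqref{both} implies
$\E\err^2\lesssim n^{-2\alpha}$.
An error $\eps$ is reached with $\hat C\le C\eps^{-(d+1)/\alpha}\log^C(1/\eps)$.

b) A scalar $C^1$ system with $g^+>g^-$ on its reachable sets has index one, because its
switching function is bounded away from zero.

c) The exact and discrete reachable sets of a Cartesian product of systems are products.
Hence \eqref{both} extends to products of systems of index at most $\nu$, with
probability at least $1-d/n$.
\end{remark}

\section{Optimality of the discretization}\label{sec:lower}

We now admit arbitrary discretizations.
Let $\mathcal P$ be the class of scalar problems
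\[\dot x\in[0,g(x)],\quad x(0)=1,\qquad
g\in C^\infty(\R),\quad\tfrac12\le g\le2,\quad|g'|\le1.\]
They satisfy (A1) and (A2) and have index one, with uniform constants.
Thus Theorems \ref{thm:det} and \ref{thm:rand} achieve an error $\eps$ on $\mathcal P$
with grid sizes $\eps^2$ and $\eps^{4/3}$, respectively, up to logarithms.
In this section, $c$ and $C$ are absolute constants.

The lower bounds rest on the fact that a sum cannot be tracked accurately when the
state is rounded after every addition.
Part a) of the next lemma adapts the potential function of Wang \cite{Wang} for
deterministic approximate counting.

\begin{lemma}\label{lem:count}
Let $N\ge C$.
Consider a real recursion $Y_l=\Psi_l(Y_{l-1},\eta_l)$, $l\in[1,N]$, with fixed $Y_0$,
real inputs $|\eta_l|\le1$ and measurable maps $\Psi_l$.
Assume that for each $l$, distinct values of $\Psi_l$ differ by at least $8$.
Let $X_l:=\eta_1+\ldots+\eta_l$.
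\begin{itemize}
\item[a)] If $|Y_l-X_l|\le\delta$ for all $l\ge1$ and all inputs, then $\delta\ge N/10$.
\item[b)] If the inputs are independent and uniform, and
$\E|Y_l-X_l|^2\le\delta^2$ for all $l\ge1$, then $\delta\ge c\sqrt N/\log N$.
\end{itemize}
\end{lemma}

\begin{proof}
a) We may assume that $\delta\le N/4$.
For each value $Y$ attained by $Y_l$, let $X_l^-(Y)$ and $X_l^+(Y)$ be the infimum and
the supremum of $X_l$ over the inputs that lead to it.
For $|x|\le l$, put
\[\phi_l(x):=\max\{X_l^+(Y):X_l^-(Y)\le x\}-x\in[0,2\delta].\]
Let $l\ge N/2$ and $|x|\le N/4$.
Appending the input $0$ or $1$ shows that
\[\phi_{l+1}(x)\ge\max\{\phi_l(x),\phi_l(x-1)\}.\]
We have $\phi_l(x-1)=\phi_l(x)+1$ unless some $X_l^-(Y)$ lies in $(x-1,x]$.
At most $(N/2+1+2\delta)/8+1\le N/4$ values $Y$ can cause such an exception, so the
exceptional $x$ have measure at most $N/4$.
Hence the mean of $\phi_l$ over $[-N/4,N/4]$ grows by at least $1/2$ in each of the last
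$\lfloor N/2\rfloor$ steps, which proves the claim.

b) We may assume that $\delta\le\sqrt N$.
Put $\mu_0:=0$ and
\[\mu_l:=\E[X_l\mid Y_l],\quad Z_l:=\mu_{l-1}+\eta_l,\quad q_l:=Z_l-\mu_l.\]
Since $Z_l=\E[X_l\mid Y_{l-1},\eta_l]$, we have $\E[q_l\mid Y_l]=0$.
All later $q_i$ are functions of $Y_l$ and of later inputs, so the $q_l$ are orthogonal.
As $X_l-\mu_l=q_1+\ldots+q_l$, it follows that
\begin{equation}\label{budget}
\sum_{l=1}^N\E q_l^2=\E|X_N-\mu_N|^2\le\delta^2.
\end{equation}

We interpolate between $Z_l$ and $X_l$ by the variables
$H_{l,j}:=X_l-\sum_{1\le i\le l-j}q_i$, which satisfy $H_{l,1}=Z_l$ and $H_{l,j}=X_l$
for $j\ge l$.
For $j<l$, both $H_{l,j}$ and $H_{l,2j}$ are the sum of $X_l-X_{l-j}$ and a function of
the first $l-j$ inputs.
The density of $X_l-X_{l-j}$ is unimodal and bounded by $C/\sqrt j$.
Conditioning on the first $l-j$ inputs therefore gives, with $q_i:=0$ for $i\le0$,
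\[\TV(H_{l,j},H_{l,2j})\le\frac C{\sqrt j}\,\E|H_{l,j}-H_{l,2j}|
\le\frac C{\sqrt j}\Big(\sum_{l-2j<i\le l-j}\E q_i^2\Big)^{1/2}.\]
By \eqref{budget} and the Cauchy--Schwarz inequality, the average of the right-hand side
over $N/2\le l\le N$ is at most $C\delta/\sqrt N$, and so is the average of $\E|q_l|$.
Summing over $j=1,2,4,\ldots$, we find an index $l\ge N/2$ with
\[\TV(Z_l,X_l)+\E|q_l|\le\vartheta:=C\delta N^{-1/2}\log N.\]

We have $\E Y_l^2\le4N$.
Hence the inequalities $|Y_l|\le4\sqrt N$ and $|q_l|\le4\vartheta$ hold simultaneously
with probability at least $1/2$.
On this event, $\mu_l$ takes at most $2\sqrt N$ values, so $Z_l$ lies in a fixed set of
measure at most $16\vartheta\sqrt N$.
The density of $X_l$ is at most $C/\sqrt N$, so $X_l$ lies in this set with probability
at most $C\vartheta$.
Thus $1/2\le(C+1)\vartheta$.
\end{proof}

We encode the inputs as small bumps of $g$, following Bakhvalov's method for lower
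bounds in quadrature \cite{Bakhvalov}.

\begin{theorem}\label{thm:lower}
Call a discretization \emph{$\varrho$-fine} if the steps with
$\max\{\rho_{k-1},\rho_k\}\le\varrho$ have total length at least $1/2$.
Let $0<\eps\le c$.
\begin{itemize}
\item[a)] If a discretization satisfies $\err\le\eps$ for every problem in $\mathcal P$,
then it is $C\eps^2$-fine.
\item[b)] If a random discretization, whose law does not depend on the problem,
satisfies $\E\err^2\le\eps^2$ for every problem in $\mathcal P$, then it is
$C(\eps\log(1/\eps))^{4/3}$-fine with probability at least $1/2$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $Q$ be a large integer.
We call the intervals $I_j:=[\frac{j-1}Q,\frac jQ)$, $j\in[1,Q]$, windows.

\medskip

\noindent\textbf{Step 1:} The scheme has to add up $Q$ numbers.

\medskip

Fix a smooth probability density $\chi$ supported in $(\frac13,\frac23)$, and let
$a:=c_0Q^{-2}$.
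For $\zeta\in[-a,a]^Q$, define $g$ by
\[\frac1{g(x)}=1-\sum_{j=1}^Q\zeta_jQ\chi\big(Q(x-1)-j+1\big).\]
If $c_0\le1/12$ is small enough, these problems belong to $\mathcal P$.
The function $x(t):=\max R^F(t)$ solves $\dot x=g(x)$.
By separation of variables, $Z(t):=x(t)-1-t$ satisfies
\[|Z(t)|\le\frac1{12Q},\quad Z(1)=\sum_{j=1}^Q\zeta_j,\quad
\Big|Z(t)-\sum_{i<j}\zeta_i\Big|\le a\quad\forall\,t\in I_j.\]

Fix a discretization.
Since $y\mapsto y+h_kg(y)$ is nondecreasing, the numbers
$y_k:=\max R^F_{h,\rho}(k)$ are obtained by rounding $y_{k-1}+h_kg(y_{k-1})$ to
$\rho_k\Z$.
Put $\tilde y_k:=y_k-1-t_k$ as long as these numbers have modulus at most $1/(3Q)$, and
$\tilde y_k:=1/Q$ from the first violation on.
A violation implies $\err\ge1/(4Q)$, so in all cases
\begin{equation}\label{stopped}
|\tilde y_k-Z(t_k)|\le8\err.
\end{equation}
If $t_{k-1}\in I_j$, then $\tilde y_k$ is a function of $\tilde y_{k-1}$ and $\zeta_j$
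only, by the choice of the support of $\chi$.

\medskip

\noindent\textbf{Step 2:} Many poorly resolved windows force a large error.

\medskip

Call a window empty if it contains no node, and coarse if it contains a node $t_k$ with
$\rho_k\ge Q^{-2}$.
Call the discretization poor if at least $Q/20$ windows are empty or at least $Q/20$ are
coarse.
We claim that a poor discretization satisfies
\begin{equation}\label{poor}
\sup_\zeta\err\ge\frac cQ\quad\text{and}\quad
\E_\zeta\err^2\ge\frac c{Q^3\log^2Q},
\end{equation}
where $\E_\zeta$ is the average over $[-a,a]^Q$.

If $I_j$ is empty, then $\tilde y_n$ does not depend on $\zeta_j$.
Hence $Q/20$ empty windows imply $\sup_\zeta|\tilde y_n-Z(1)|\ge aQ/20$ and
$\E_\zeta|\tilde y_n-Z(1)|^2\ge a^2Q/60$, and \eqref{poor} follows from
\eqref{stopped}.

In the other case, we choose $N:=\lfloor Q/50\rfloor$ coarse windows $I_{j_l}$ with
$j_1\ge2$ and $j_{l+1}\ge j_l+2$, and nodes $t_{k_l}\in I_{j_l}$ with
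$\rho_{k_l}\ge Q^{-2}\ge8a$.
We regard $\eta_l:=\zeta_{j_l-1}/a$ as inputs and freeze all other $\zeta_j$.
Let $b_l$ be the sum of the frozen $\zeta_j$ with $j<j_l$.
By Step 1, the numbers $Y_l:=(\tilde y_{k_l}-b_l)/a$ obey a recursion as in Lemma
\ref{lem:count}, and
\[a|Y_l-X_l|\le8\err+a.\]
The lemma gives \eqref{poor}, uniformly in the frozen variables.

\medskip

\noindent\textbf{Step 3:} A discretization that is not poor is $Q^{-2}$-fine.

\medskip

If the discretization is not poor, then there are at least $Q-2-3Q/10\ge Q/2$ indices
$j\in[2,Q-1]$ for which none of $I_{j-1},I_j,I_{j+1}$ is empty or coarse.
The steps that cover such a window $I_j$ begin and end in these three windows, which
proves that the discretization is $Q^{-2}$-fine.

For a), we take $Q:=\lfloor c_1/\eps\rfloor$ with $c_1$ so small that \eqref{poor}
contradicts $\err\le\eps$.
For b), we take $Q:=\lfloor c_1(\eps\log(1/\eps))^{-2/3}\rfloor$ with $c_1$ so small that
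\eqref{poor} implies $\E_\zeta\err^2\ge2\eps^2$.
By Fubini's theorem and Markov's inequality, the discretization is then poor with
probability at most $1/2$.
\end{proof}

\begin{remark}
For $d_F\ge1$, consider the nominal complexity
\[\tilde C:=\sum_{k=1}^n\rho_{k-1}^{-d}\,(1+h_k/\rho_k)^{d_F}.\]
This is the estimator of \cite{RW} with unit volumes, amended so that every point has at
least one successor.
A $\varrho$-fine discretization has $\tilde C\ge\frac12\varrho^{-d-1}$, and the
oscillating discretizations have $\tilde C=O(n^{d+1})$.
On Cartesian products of $d$ problems from $\mathcal P$, the least nominal complexity is
therefore $\eps^{-2(d+1)}$ for deterministic discretizations and, in expectation,
$\eps^{-4(d+1)/3}$ for random ones, up to logarithms.
We do not claim these lower bounds for the exact count $\hat C$, or for discretizations
that are tailored to a single system.
\end{remark}

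\section{Examples}

Unbounded right-hand sides are understood to be cut off smoothly outside a neighbourhood
of the reachable sets.
By Theorem \ref{thm:det}, this has no effect on the discrete sets for large $n$.
We begin with the two test problems from \cite{RW} and omit logarithmic factors when we
quote complexities.

\begin{example}
The system $\dot x_i\in[0.9,1]Lx_i$, $x_i(0)=1$, $i\in[1,d]$, with $L>0$ is a product of
scalar systems of index one.
By Remark \ref{rem:product}, random oscillating grids reach an error $\eps$ with
complexity $\eps^{-4(d+1)/3}$, compared with $\eps^{-(3d+1)}$ for the coupling
$\rho\sim h^2$.
\end{example}

\begin{example}
The reduced Michaelis--Menten system
\begin{align*}
\dot x_1&=-k_1e_0x_1+(k_1x_1+k_{-1})x_2,\\
\dot x_2&\in k_1e_0x_1-(k_1x_1+k_{-1}+[k_2^-,k_2^+])x_2,
\end{align*}
with positive parameters, $k_2^-<k_2^+$ and a positive initial point, satisfies (A1) and
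(A2).
We have $I=\{2\}$, and $|\psi_2|$ is comparable to $|\lambda_2|$.
The adjoint equation gives
\[|\dot\lambda_2+(k_1x_1+k_{-1})\lambda_1|\le C|\lambda_2|.\]
Since $\|\lambda\|\ge c$, there is $c_0>0$ such that $\lambda_2$ is monotone, with slope
bounded away from zero, on every component of $\{|\lambda_2|<c_0\}$.
As $\lambda_2$ is Lipschitz, at most $C$ of these components meet
$\{|\lambda_2|\le c_0/2\}$.
Hence the index is one, and the complexity is $\eps^{-4}$ instead of $\eps^{-6}$.
\end{example}

The next example shows that the dependence of $\alpha$ on the index is real.

\begin{example}\label{ex:linear}
Consider $\dot x\in Ax+B$ with $d\ge2$ and a product of intervals $B$, and assume that for
each $i\in I$, the system is controllable through the $i$-th coordinate alone.
At every time, one of the derivatives of $\psi_i$ of orders $0,\ldots,d-1$ then has modulus
at least $c$.
Thus $[0,1]$ splits into at most $C$ intervals on which a fixed derivative is bounded away
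from zero.
Rolle's theorem and the mean value theorem for divided differences show that the index is
at most $d-1$.

Now let $\nu\ge3$ and $d:=\nu+1$, and take $x(0)=(2,\ldots,2)$ and
\[\dot x_1=x_2+\varphi x_d,\quad\dot x_j=x_{j+1}\ \ \forall\,j\in[2,\nu],\quad
\dot x_d\in[-1,1].\]
This is a chain of integrators in the coordinates $x_1-\varphi x_\nu,x_2,\ldots,x_d$.
It satisfies (A2) and has index at most $\nu$.
\emph{For this system, random oscillating grids give
$n^{-1/2-1/(2\nu)}\lesssim\E\err$.}

To prove this, we introduce
\[J(t,x):=x_1-\varphi x_\nu+\sum_{j=2}^d\frac{(1-t)^{j-1}}{(j-1)!}x_j,\quad
J^*(t):=\max_{x\in R^F(t)}J(t,x).\]
Along trajectories, $\frac d{dt}J=(1-t)^\nu\dot x_d/\nu!$, so that
$J^*(1)\le J^*(t)+(1-t)^{\nu+1}$.
Let $\tau:=n^{-1/(2\nu)}(\log n)^{-b}$ with a large constant $b$, and let $p$ be the first
multiple of $2m$ with $t_p\ge1-\tau$.
In a step of the scheme after time $t_p$, the value of $J$ changes by $1/n$ times a bounded
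deterministic linear combination of the rounding errors in the first $\nu$ coordinates, plus
$O(\tau^\nu/n+n^{-2})$.

We start from a point $y_p\in R^F_{h,\rho}(p)$ that maximizes $J$.
By \eqref{inner} and Theorem \ref{thm:det}, we have
$J^*(t_p)-\E J(t_p,y_p)\lesssim n^{-3/4}$.
We continue in stages of $N:=\lceil\log^4n\rceil$ blocks.
In each stage, consider two exact trajectories from the current point.
The first has $\dot x_d=0$, and the second has $\dot x_d=1$ on the first half of the stage
and $\dot x_d=-1$ on the second half.
By Proposition \ref{prop:shadow}b) and \eqref{D:det}, they are followed by two discrete
trajectories to within $CN(\log^3n)/n$.

At the end of the stage, the exact trajectories differ by $\lesssim1/n$, and by at least
$N^2/n$ in coordinate $\nu$.
So the discrete end points differ by $z/n$ with $z\in\Z^d$, $\|z\|\lesssim1$ and $z_\nu\ne0$.
We have $|z_1-\varphi z_\nu|\ge c/|z_\nu|$, and the other terms of $J$ carry a factor of at
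most $\tau$.
Hence the two values of $J$ differ by at least $n^{-1}(\log n)^{-C}$, with $C$ independent
of $b$.

Conditionally on the earlier blocks, the exact trajectories are deterministic.
By Lemmas \ref{lem:bracket} and \ref{lem:uniform}, each rounding error along either
continuation then has conditional mean $\lesssim1/n$ in modulus.
The conditional means of both increments of $J$ over the stage are thus
$\lesssim n^{-3/2}+\tau^\nu n^{-1/2}$ in modulus.
We keep the continuation with the larger value of $J$.
The maximum of two numbers is their average plus half their distance, so for large $b$ we
gain at least $n^{-1}(\log n)^{-C}$ per stage in expectation.
In the last, incomplete stage, we take the first option, which loses at most $1/n$ in
expectation.

The total expected gain is at least $\tau n^{-1/2}(\log n)^{-C}$.
For large $b$, it dominates $\tau^{\nu+1}$, and since $\nu\ge3$, it dominates the initial
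loss.
As $J(1,\cdot)$ is Lipschitz, the claim follows.
\end{example}

Finally, we show that the product structure in (A1) cannot be dropped.

\begin{example}\label{ex:nonbox}
Let $F\equiv A$, where $A$ is compact and convex, but not a product of intervals.
Let $X_0=\{x_0\}$, where the coordinates of $x_0$ are rationally independent and so large
that (A2) holds.
\emph{Then the oscillating discretizations satisfy
$\liminf_{n\to\infty}\inf_\xi\err>0$.}

Indeed, $A$ misses a vertex of its bounding box, say the one in direction
$\omega\in\{-1,1\}^d$.
Let $v^*$ maximize $\omega\cdot v$ on $A$.
Then there are $i$ and $v\in A$ with $\omega_i(v_i-v_i^*)>0$, and by convexity we may assume
that $\|v-v^*\|<1/2$.
Consider the periodic function
\[\Psi_v(\theta):=\sum_{j=1}^d\omega_j\big(v_j+s(\theta_j+v_j)\big),\quad\theta\in\R^d,\]
and the analogous function $\Psi_{v^*}$, which has mean $\omega\cdot v^*$.
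On a set of positive measure, the roundings of $\theta+v$ and $\theta+v^*$ to $\Z^d$ differ
in coordinate $i$ only, and there $\Psi_v=\Psi_{v^*}+1$.
Hence $\max\{\Psi_v,\Psi_{v^*}\}$ has mean greater than $\omega\cdot v^*$.
Both functions are piecewise affine, so there is a trigonometric polynomial $\Psi$ with mean
$\mu>\omega\cdot v^*$ such that
$\Psi(\theta)\le\max\{\Psi_v(\theta'),\Psi_{v^*}(\theta'')\}$ for all $\theta',\theta''$
within a fixed small distance of $\theta$.

In each step, we round the two points $y_{k-1}+v/n$ and $y_{k-1}+v^*/n$, with ties rounded
up, and keep the one that is further in direction $\omega$.
The computation in Lemma \ref{lem:bracket} gives
\[n\,\omega\cdot(y_k-y_{k-1})\ge\Psi(\Delta_ky_{k-1})-o(1).\]
There is $t^*>0$ such that $|l\cdot y_k|$ is bounded away from zero for $t_k\le t^*$ and all
nonzero frequencies $l$ of $\Psi$.
We freeze $y$ in each block and apply Koksma's inequality as in Lemma \ref{lem:block}.
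Lemma \ref{lem:uniform}, which holds for any fixed $r>0$, disposes of the nonzero
frequencies.
Thus the values $\Psi(\Delta_ky_{k-1})$ sum to $2m\mu+O(\log^3n)$ over each block before
time $t^*$, and
\[\omega\cdot(y_k-x_0)\ge\mu t_k-o(1)\quad\text{for }t_k\le t^*,\]
uniformly in $\xi$.
On the other hand, $\omega\cdot(x-x_0)\le(\omega\cdot v^*)t_k$ for all $x\in R^F(t_k)$, which
proves the claim.
\end{example}

\begin{thebibliography}{99}

\bibitem{Bakhvalov}
N.S. Bakhvalov.
\newblock On the approximate calculation of multiple integrals.
\newblock {\em J. Complexity}, 31(4):502--516, 2015. Russian original, 1959.

\bibitem{Beck}
J.~Beck.
\newblock Irregularities of distribution. I.
\newblock {\em Acta Math.}, 159:1--49, 1987.

\bibitem{Beyn}
W.-J. Beyn and J.~Rieger.
\newblock Numerical fixed grid methods for differential inclusions.
\newblock {\em Computing}, 81(1):91--106, 2007.

\bibitem{Crandall}
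M.G. Crandall and P.-L. Lions.
\newblock Two approximations of solutions of Hamilton--Jacobi equations.
\newblock {\em Math. Comp.}, 43:1--19, 1984.

\bibitem{Croci}
M.~Croci and M.B. Giles.
\newblock Effects of round-to-nearest and stochastic rounding in the numerical
solution of the heat equation in low precision.
\newblock arXiv:2010.16225, 2020.

\bibitem{Delarue}
F.~Delarue, F.~Lagouti\`ere, and N.~Vauchelet.
\newblock Convergence order of upwind type schemes for transport equations with
discontinuous coefficients.
\newblock arXiv:1602.05746, 2016.

\bibitem{Ekeland}
I.~Ekeland.
\newblock On the variational principle.
\newblock {\em J. Math. Anal. Appl.}, 47:324--353, 1974.

\bibitem{Forsythe}
G.E. Forsythe.
\newblock Reprint of a note on rounding-off errors.
\newblock {\em SIAM Rev.}, 1:66--67, 1959.

\bibitem{Gallouet}
T.~Gallou\"et, O.~Hurisse, and S.~Kokh.
\newblock A random choice scheme for scalar advection.
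\newblock {\em Internat. J. Numer. Methods Fluids}, 95, 2023.

\bibitem{Glimm}
J.~Glimm.
\newblock Solutions in the large for nonlinear hyperbolic systems of equations.
\newblock {\em Comm. Pure Appl. Math.}, 18:697--715, 1965.

\bibitem{Komarov}
V.A. Komarov and K.\`E. Pevchikh.
\newblock A method for the approximation of attainability sets of differential
inclusions with given accuracy.
\newblock {\em Zh. Vychisl. Mat. i Mat. Fiz.}, 31(1):153--157, 1991.

\bibitem{Kuipers}
L.~Kuipers and H.~Niederreiter.
\newblock {\em Uniform distribution of sequences}.
\newblock Wiley, New York, 1974.

\bibitem{Liu}
T.-P. Liu.
\newblock The deterministic version of the Glimm scheme.
\newblock {\em Comm. Math. Phys.}, 57:135--148, 1977.

\bibitem{Ossiander}
M.~Ossiander.
\newblock A central limit theorem under metric entropy with $L_2$ bracketing.
\newblock {\em Ann. Probab.}, 15(3):897--919, 1987.

\bibitem{Rieger}
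J.~Rieger.
\newblock Robust boundary tracking for reachable sets of nonlinear differential
inclusions.
\newblock {\em Found. Comput. Math.}, 15(5):1129--1150, 2015.

\bibitem{RW}
J.~Rieger and K.~Wawryk.
\newblock Towards optimal space-time discretization for reachable sets of nonlinear
control systems.
\newblock arXiv:2305.12727, 2023.

\bibitem{RW2}
J.~Rieger and K.~Wawryk.
\newblock Efficient space-time discretizations for tracking the boundaries of
reachable sets.
\newblock arXiv:2502.13381, 2025.

\bibitem{Veliov}
V.M. Veliov.
\newblock Error analysis of discrete approximations to bang-bang optimal control
problems: the linear case.
\newblock {\em Control Cybernet.}, 34(3):967--982, 2005.

\bibitem{Wang}
Y.~Wang.
\newblock Tight streaming lower bounds for deterministic approximate counting.
\newblock arXiv:2406.12149, 2024.

\end{thebibliography}
\end{document}
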